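# Optimal Ecosystem Regret for Joint Contract and Assignment Design with Endogenous Supply

Claude

*Autonomous unpublished manuscript*

**Abstract**

Platforms for crowdsensing, edge computing, and sponsored content choose an assignment rule and a revenue-sharing contract, and providers leave permanently when cumulative pay falls behind a private cost. Liu et al. (MobiHoc 2026) bound the ecosystem regret of this problem by $\tilde O(\sqrt T)$ plus an uncontrolled contract-tracking term, assuming an accurately learned contract floor. We remove both the term and the floor assumption. Our algorithm, CP-UCB, pays each provider a premium that depends on how much the current assignment reveals about its cost. When the oracle's retained set is identifiable, the algorithm keeps that set with high probability. Under a positive participation margin its regret is $\tilde O(\sqrt T)$, and it is $\tilde O(\sqrt T)-\Omega(T)$ if the oracle's contract exceeds the minimum. Against the best plan for the retained set, we determine the optimal regret at exit risk $\delta$, including the exact coefficient of $T^{2/3}\log^{1/3}(1/\delta)$ and a criterion for when it vanishes. Against an unrestricted dynamic oracle, which also decides whom to retain and for how long, the minimax regret is $\Theta(T^{2/3}\log^{1/3}T)$.

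**Keywords:** contract design, endogenous supply, contextual bandits, optimal experimental design

## 1 Introduction

A platform that routes requests to workers, edge nodes, vehicles, or creators also determines their income, and therefore whether they stay. Liu et al. [11] model this feedback through cumulative wealth and irreversible exit, with a participation cost that depends on hidden quality. Their main result, Theorem 3.6, states that the algorithm SE-RW-UCB retains the oracle's providers with high probability and satisfies

$$R_{\rm eco}(T)\le T_{\rm sub}|\mathcal I|V_{\max}+\tilde O(\sqrt T)+\frac{G_{\max}}N\sum_{t>T_{\rm sub}}|r_{t-1}-r^*|. \tag{1}$$

Here $T_{\rm sub}$ is the length of a subsidy phase and $r^*$ is the oracle's contract. Three challenges remain.

The first is the contract. The last sum in (1) is not bounded in [11], so (1) does not establish sublinear regret. The theorem also takes the accuracy of a learned contract floor as a hypothesis.

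The second is that costs are never observed. A provider's cost depends on its whole parameter vector, while an efficient assignment may reveal only part of that vector. The platform must therefore overpay the provider or send it unsuitable requests.

The third is the benchmark. A stationary oracle fixes one retained set, whereas an informed platform may let providers save, spend their savings, and retire at different times.

Our approach treats information as a third retention lever alongside assignment and contracting. Each period's plan pays a premium proportional to the uncertainty that its own assignment would leave about a provider's cost. A suitable schedule makes the accumulated premiums cover the accumulated uncertainty at every time, with no loss in the leading constant.

We prove the following results.

- **An explicit ecosystem regret bound.** Theorem 3.3 has no contract-tracking term and needs no contract floor or participation margin. Under the margin of [11], regret is $\tilde O(\sqrt T)$. If also $r^*>r_{\min}$, regret is bounded above independently of $T$ (Corollary 3.4).
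- **The exact price of hidden costs.** Theorem 3.5 gives matching leading constants for individual instances, including degenerate ones. A span condition separates regret $\tilde O(\sqrt T)$ from regret $\tilde\Theta(T^{2/3})$.
- **The minimax rate with fully endogenous supply.** Theorem 3.6 compares with the best informed dynamic policy. It needs no identifiability assumption and is tight including the logarithm.

## 2 Model and Problem Formulation

### 2.1 System Model

We use the learning model of [11, Sections 3.4–3.5]. There are $n=|\mathcal I|$ providers, $T\ge3$ periods, and $N$ requests per period. Request types $u$ are drawn independently from a finite set $\mathcal U$ with known probabilities $\rho_u>0$. Type $u$ has context $\mathbf x_u\in\mathbb R^d$, and $\Sigma=\sum_u\rho_u\mathbf x_u\mathbf x_u^\top\succeq\lambda I$ for some $\lambda>0$.

Provider $i$ has an unknown parameter $\theta_i$. Its mean revenue and per-period cost are

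$$R_{ui}=\langle\theta_i,\mathbf x_u\rangle\ge0,\qquad c_i=c_{\rm base}+\gamma\|\theta_i\|.$$

We choose units so that $\|\mathbf x_u\|,\|\theta_i\|\le1$. The constants $c_{\rm base},\gamma\ge0$ and the matching scores $s_{ui}\in[0,1]$ are fixed and known. Each request reveals its revenue, with conditionally $\nu$-sub-Gaussian noise.

In period $t$ the platform chooses, possibly at random, a share $r_t\in[r_{\min},1]$ and assignment probabilities $\pi_t$ on the active pool $\mathcal I_t$. Requests are assigned independently. Provider $i$ generates revenue $G_{i,t}$ with mean $G_i(\pi_t)$, where $G_i(\pi)=N\sum_u\rho_u\pi_{ui}R_{ui}$.

Let $B$ be a known sub-Gaussian parameter of $G_{i,t}-G_i(\pi_t)$. The revenue bound assumed in [11] is a valid choice, and so is $\sqrt{N(\nu^2+1/4)}$.

### 2.2 Retention and Welfare

Cumulative pay is $Y_{i,t}=\sum_{\tau\le t}r_\tau G_{i,\tau}$, and wealth is $W_{i,t}=W_{i,0}+Y_{i,t}-tc_i$ with $W_{i,0}\ge0$. Provider $i$ exits after period $t$ with probability $1-\sigma(W_{i,t})$, where $\sigma(w)=(1+e^{-\kappa w})^{-1}$.

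One-period welfare is

$$\mathcal W(r,\pi)=\sum_{u,i}\rho_u\pi_{ui}\big[(1-r)R_{ui}+\Lambda_1s_{ui}\big]\in[0,V_{\max}],\qquad V_{\max}=1+\Lambda_1.$$

It is zero if the pool is empty.

The stationary oracle $(r^*,\pi^*,\mathcal I^*)$ assigns requests to its retained set $\mathcal I^*$. Its welfare is $\mathcal W^*$, and its *margin* is $\mu=\min_{i\in\mathcal I^*}(r^*G_i(\pi^*)-c_i)\ge0$. The ecosystem regret is

$$R_{\rm eco}(t)=\sum_{\tau\le t}\big(\mathcal W^*-\mathcal W(r_\tau,\pi_\tau)\big).$$

### 2.3 Assumptions

Fix an exit risk $\delta\in(0,1)$.

**(A1) Viability under subsidy.** For every $i\in\mathcal I^*$ there is $\Delta_i>0$ such that

$$\frac Nn\sum_u\rho_uR_{ui}-c_i\ge\Delta_i,\qquad W_{i,0}\ge\frac{B^2}{\Delta_i}\log\frac{8|\mathcal I^*|}\delta+\frac1\kappa\log\frac{16|\mathcal I^*|}{\kappa\Delta_i\delta}.$$

Write $\Delta=\min_{\mathcal I^*}\Delta_i$ and $q=\min_{\mathcal I^*}\|\theta_i\|>0$. The Phase-1 hypothesis of [11] implies (A1) whenever its subsidy horizon is at least $1/(4\kappa\Delta)$. Unlike that hypothesis, our buffer does not depend on a horizon.

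**(A2) Identifiable retained set.** The platform has a rule that selects a subset of a pool from estimates of its members' parameters. For some $\varepsilon_0>0$, the rule returns $\mathcal I^*$ whenever the pool contains $\mathcal I^*$ and all estimates are within $\varepsilon_0$ of the truth.

Assumption (A2) is trivial when the retained set is prescribed. It also holds when the oracle uniquely maximizes the stationary objective of [11] and satisfies their separation condition (iv). In that case, maximize the plug-in objective and keep the providers with positive estimated surplus. By compactness, plug-in maximizers converge to the oracle as the error vanishes, so the signs of the surpluses are eventually correct.

Assumption (A2) replaces conditions (iv) and (v) of [11], the latter being the accuracy of the learned floor. We drop their margin condition (i) and their conditions (ii)–(iii) on greedy assignments, and we prove the confidence event that they assume.

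## 3 Co-Design Benchmark and Learning

### 3.1 Complete-Information Benchmark

Welfare and pay are affine in $r$, so it suffices to randomize between $r^0=r_{\min}$ and $r^1=1$. A *plan* on a set of providers is an array $z^j_{ui}\ge0$ with $\sum_iz^j_{ui}=\alpha_j$ for every $u$ and $\alpha_0+\alpha_1=1$. To execute it, draw $j$ with probability $\alpha_j$ and use $(r^j,z^j/\alpha_j)$.

With $\bar z=z^0+z^1$, a plan's welfare, pay, and information are

$$\mathcal W(z)=\sum_{j,u,i}\rho_uz^j_{ui}\big[(1-r^j)R_{ui}+\Lambda_1s_{ui}\big],$$

$$P_i(z)=N\sum_{j,u}\rho_uz^j_{ui}r^jR_{ui},\qquad M_i(z)=N\sum_u\rho_u\bar z_{ui}\mathbf x_u\mathbf x_u^\top .$$

Every pair $(r,\pi)$ has a plan with the same three quantities.

For $M\succeq0$, define $\|v\|_{M^{-1}}=\sup\{\langle h,v\rangle:h^\top Mh\le1\}$, which may be infinite. Put $\bar\theta_i=\theta_i/\|\theta_i\|$ and $\omega_i(z)=\|\bar\theta_i\|_{M_i(z)^{-1}}$. Thus $\omega_i(z)$ is large when the plan reveals little about $c_i$. Over plans on $\mathcal I^*$, with $0\cdot\infty=0$, define

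$$\Phi(b)=\max\big\{\mathcal W(z):P_i(z)\ge c_i+b\,\omega_i(z)\ \text{ for all }i\in\mathcal I^*\big\}. \tag{2}$$

This program is convex, because $\omega_i^{-2}=\inf\{h^\top M_ih:\langle h,\bar\theta_i\rangle=1\}$ is concave and upper semicontinuous in $z$. At $b=0$ it is a linear program, and $\Phi(0)\ge\mathcal W^*$. Let $R^\circ(t)\ge R_{\rm eco}(t)$ denote regret with $\Phi(0)$ in place of $\mathcal W^*$.

The *subsidy plan* $z^{\rm sub}$ uses $r=1$ and uniform assignment. On any pool containing $\mathcal I^*$, it satisfies

$$P_i(z^{\rm sub})\ge c_i+\Delta_i,\qquad M_i(z^{\rm sub})\succeq\tfrac Nn\Sigma\succeq\omega_0^{-2}I\qquad(i\in\mathcal I^*), \tag{3}$$

where $\omega_0=\sqrt{n/(N\lambda)}$.

### 3.2 Why Information Is a Third Lever

A *price system* $(p,y)$ has $p_i\ge0$, a common value $\bar y=\sum_u\rho_uy^0_u=\sum_u\rho_uy^1_u$, and nonnegative gaps

$$g^j_{ui}=y^j_u-\big[\Lambda_1s_{ui}+(1-r^j+Nr^jp_i)R_{ui}\big].$$

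Up to scale, the bracket is the urgency-adjusted score of [11] with urgency $p_i$. With $\mathcal D(p,y)=\bar y-\sum_ip_ic_i$, every plan on $\mathcal I^*$ satisfies

$$\mathcal D(p,y)-\mathcal W(z)=\sum_{j,u,i}\rho_uz^j_{ui}g^j_{ui}+\sum_ip_i\big(P_i(z)-c_i\big). \tag{4}$$

Call a price system *optimal* if $\mathcal D=\Phi(0)$. Put $g_{ui}=\min_jg^j_{ui}$ and

$$E_i=\min\Big\{\sum_u|f_u|\sqrt{g_{ui}}:\sum_uf_u\mathbf x_u=\bar\theta_i\Big\}=\max\big\{\langle h,\bar\theta_i\rangle:\langle h,\mathbf x_u\rangle^2\le g_{ui}\ \forall u\big\}. \tag{5}$$

The equality is linear programming duality. This is Elfving's design problem [7], with the gaps as sampling costs. Define

$$C_i=3\Big(\frac{p_i^2E_i^2}{4N}\Big)^{1/3},\qquad C(p,y)=\sum_{i\in\mathcal I^*}C_i,\qquad C^*=\max_{(p,y)\text{ optimal}}C(p,y).$$

Call provider $i$ *marginal* if $P_i(z)=c_i$ in every plan attaining $\Phi(0)$. Let $\mathcal X_i$ be the span of the contexts that $i$ serves in at least one such plan.

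**Proposition 3.1 (Price of information).** *For $0\le b\le\Delta/(2\omega_0)$,*

$$\Phi(b)=\min_{(p,y)}\big\{\mathcal D(p,y)-b^{2/3}C(p,y)\big\}. \tag{6}$$

*As $b\to0$, we have $\Phi(0)-\Phi(b)=(C^*+o(1))b^{2/3}$. Moreover, $C^*=0$ if and only if $\theta_i\in\mathcal X_i$ for every marginal provider, and in that case $\Phi(0)-\Phi(b)=O(b)$.*

The proof is in Appendix A.1.

### 3.3 Learning Under Hidden Costs

The premium schedule is $a_t=\big(t^{2/3}-(t-1)^{2/3}\big)^{3/2}$. It satisfies $\sum_{\tau\le t}a_\tau^{2/3}=t^{2/3}$. Since $1-x\le(1-x)^{2/3}\le1-2x/3$ on $[0,1]$, it also satisfies $\frac12t^{-1/2}\le a_t\le t^{-1/2}$.

**Lemma 3.2 (Premiums cover uncertainty).** *Let $v\ne0$ and let $M_1,M_2,\ldots\succeq0$ have $k_\tau=\|v\|_{M_\tau^{-1}}<\infty$. Put $A_t=\sum_{\tau\le t}M_\tau$ and $Q_t=\sum_{\tau\le t}a_\tau k_\tau$. Then, for all $t$,*

$$t\,\|v\|_{A_t^{-1}}\le Q_t,\qquad\sum_{\tau\le t}\|v\|_{A_\tau^{-1}}\le6Q_t.$$

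PROOF. Summing $\langle h,v\rangle^2k_\tau^{-2}\le h^\top M_\tau h$ gives $\|v\|_{A_t^{-1}}\le(\sum_{\tau\le t}k_\tau^{-2})^{-1/2}$. For weights $f_\tau\ge0$, Hölder's inequality then gives

$$\Big(\sum_{\tau\le t}f_\tau^{2/3}\Big)^{3/2}\|v\|_{A_t^{-1}}\le\sum_{\tau\le t}f_\tau k_\tau .$$

Taking $f_\tau=a_\tau$ proves the first claim. Taking $f_\tau=1$ gives $\|v\|_{A_\tau^{-1}}\le\tau^{-3/2}\sum_{l\le\tau}k_l$. Sum over $\tau$ and use $\sum_{\tau\ge l}\tau^{-3/2}\le3l^{-1/2}\le6a_l$. $\square$

The lemma holds for every sequence of plans. The algorithm's plans therefore need not converge, and (2) need not have a unique solution.

**The CP-UCB algorithm.** The name stands for Certified-Pay UCB. Let $V_{i,t}$ be the identity plus the Gram matrix of the contexts served by $i$ through period $t$. Let $\hat\theta_{i,t}$ be the corresponding ridge estimate. Appendix A.2 defines a confidence radius $\beta(\cdot)$.

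Choose a second confidence level $\delta'\in[\delta/8,1)$, which affects regret but not survival. Set

$$\beta=\beta(\delta/8),\quad\beta'=\beta(\delta'),\quad\ell=\log\frac{16dnT}\delta,\quad\zeta=\sqrt{\frac{2n\ell}{\lambda T_{\rm sub}}},\quad\varepsilon=\beta\omega_0\sqrt{\frac2{T_{\rm sub}}},$$

$$\Gamma=\frac{\gamma(\beta+13\beta')}{\sqrt{1-\zeta}},\quad b_t=\Gamma a_t,\quad F=(B+N)\sqrt{2T\ell},\quad H=\frac\ell\kappa+N+2F.$$

**Algorithm 1: CP-UCB**

1. For $t\le T_{\rm sub}$, execute the subsidy plan on $\mathcal I_t$.
2. Apply the selection rule to the surviving pool to obtain $S$. For $i\in S$, fix $v_i=\hat\theta_{i,T_{\rm sub}}/\|\hat\theta_{i,T_{\rm sub}}\|$ and $\xi_i=\gamma\varepsilon^2/(2\|\hat\theta_{i,T_{\rm sub}}\|)$.
3. From then on, maintain $w_{i,t}=\|v_i\|_{V_{i,t}^{-1}}$ and the cost bounds
$$\underline c_{i,t}=c_{\rm base}+\gamma\big(\langle v_i,\hat\theta_{i,t}\rangle-\beta'w_{i,t}\big),\qquad\overline c_{i,t}=c_{\rm base}+\gamma\big(\langle v_i,\hat\theta_{i,t}\rangle+\beta w_{i,t}\big)+\xi_i.$$
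4. In each period $t>T_{\rm sub}$:
   - **Guard.** If $Y_{i,t-1}-(t-1)\overline c_{i,t-1}<H$ for some $i\in S$, execute the subsidy plan on $S$.
   - **Plan.** Otherwise form $\overline{\mathcal W}$ and $\overline P_i$ by replacing $R_{ui}$ with $\langle\hat\theta_{i,t-1},\mathbf x_u\rangle+\beta\|\mathbf x_u\|_{V_{i,t-1}^{-1}}$. Execute a plan on $S$ that solves
$$\max_z\ \overline{\mathcal W}(z)\quad\text{s.t.}\quad\overline P_i(z)\ge\underline c_{i,t-1}+b_t\|v_i\|_{M_i(z)^{-1}}\quad(i\in S). \tag{7}$$
   If (7) is infeasible, execute the subsidy plan on $S$.

If a step is undefined, for example because a member of $S$ has left, the algorithm continues arbitrarily. Each period requires at most one convex program with $O(n|\mathcal U|)$ variables.

### 3.4 Theoretical Guarantees for CP-UCB

**Theorem 3.3 (Ecosystem regret bound).** *Assume (A1) and (A2). Let $T_{\rm sub}\le T$ be large enough that $\zeta\le1/2$, $\varepsilon\le\min\{\varepsilon_0,q/2\}$, and $56\gamma\varepsilon\le\Delta$. Then $\mathcal I^*\subseteq\mathcal I_{T+1}$ with probability at least $1-3\delta/4$. With probability at least $1-3\delta/4-\delta'$, this holds and, for every $t\in[T_{\rm sub},T]$,*

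$$R_{\rm eco}(t)\le\sum_{\tau=T_{\rm sub}+1}^t\big(\mathcal W^*-\Phi(b_\tau)\big)+\mathrm{Rem}, \tag{8}$$

*where*

$$\mathrm{Rem}=16V_{\max}\Big(T_{\rm sub}+\frac{H+\beta\sqrt{dNT\log T}+T\gamma\varepsilon^2/q}\Delta\Big).$$

*The same bound holds for $R^\circ(t)$, with $\Phi(0)$ in place of $\mathcal W^*$.*

The proof is in Appendix A.3. Unlike (1), the right side of (8) does not depend on the algorithm's trajectory. When $\log(1/\delta)=O(\log T)$, the choice $T_{\rm sub}=\lceil\sqrt T\rceil$ meets the conditions for large $T$ and gives $\mathrm{Rem}=\tilde O(\sqrt T)$. It requires no knowledge of $\mu$, $\Delta$, $q$, or $\varepsilon_0$.

**Corollary 3.4 (With and without a margin).** *Take $\delta'=\delta/4$ in Theorem 3.3. With probability at least $1-\delta$, all of $\mathcal I^*$ survives and*

$$R_{\rm eco}(T)\le R^\circ(T)\le\mathrm{Rem}+V_{\max}(\Gamma\omega_0T/\Delta)^{2/3}.$$

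*If $\mu>0$, then on the same event*

$$R_{\rm eco}(T)\le\mathrm{Rem}+\frac{V_{\max}\Gamma^2\omega_0^2\log T}{\min\{\mu/2,\Delta\}^2}-\frac{(r^*-r_{\min})\mu}{2N}(T-T_{\rm sub}). \tag{9}$$

The proof is in Appendix A.4. In the positive-margin setting of [11], the uncontrolled term of (1) is thus replaced by a nonpositive one. The gain is possible because an oracle with a margin pays more than retention requires. We therefore measure optimality against the stronger benchmark $\Phi(0)$.

**Optimality.** Call a sequence of policies *admissible at $\theta$* if it has two properties:

- At every parameter in a fixed neighborhood of $\theta$, it retains $\mathcal I^*$ with probability at least $1-\delta$.
- At $\theta$, with probability tending to one, its assignments put mass outside $\mathcal I^*$ in only $O(\sqrt T)$ periods.

The second property is vacuous when $\mathcal I^*=\mathcal I$.

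**Theorem 3.5 (Exact leading constant).** *Fix an instance with $\gamma,\nu>0$ and let $T\to\infty$ with $\log(1/\delta)=\Theta(\log T)$. Assume (A2), and (A1) with fixed $\Delta_i$ and $W_{i,0}=O(\sqrt T)$. Put*

$$\chi_T=\big(2\gamma^2\nu^2T^2\log(1/\delta)\big)^{1/3}.$$

*Each of the following bounds holds with probability tending to one.*

*(a) CP-UCB with $T_{\rm sub}=\lceil\sqrt T\rceil$ and $\delta'=1/\log T$ has $R^\circ(T)\le(C^*+o(1))\chi_T$. If $C^*=0$, then $R^\circ(T)=\tilde O(\sqrt T)$.*

*(b) Suppose the noise is independent $\mathcal N(0,\nu^2)$, all $\|\theta_i\|<1$, and all $R_{ui}>0$. Every admissible sequence has $R^\circ(T)\ge(C^*-o(1))\chi_T$. If some provider is marginal, it also has $R^\circ(T)=\Omega(\sqrt{T\log T})$.*

The proof is in Appendix A.5. CP-UCB is itself admissible when the drift inequalities in (A1) are strict, because (A1) and (A2) then hold throughout a neighborhood.

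### 3.5 Guarantees Against a Dynamic Oracle

We now let the benchmark manage the pool. Let $\mathrm{OPT}_T(\theta)$ be the supremum of expected total welfare over all policies that know $\theta$. Neither the benchmark nor the learner has a survival requirement, and (A2) is not assumed.

**Theorem 3.6 (Minimax dynamic regret).** *Fix the known primitives and $\Delta>0$. Let $\Theta_\Delta$ be the set of parameters at which every provider meets the drift inequality of (A1) with $\Delta_i=\Delta$. Let the buffers be $O(\sqrt T)$ and satisfy (A1) with $\mathcal I^*=\mathcal I$ and $\delta=1/T$. Then*

$$\inf_{\rm policies}\ \sup_{\theta\in\Theta_\Delta}\Big\{\mathrm{OPT}_T(\theta)-\mathbb E_\theta\sum_{t\le T}\mathcal W(r_t,\pi_t)\Big\}=O\big(T^{2/3}\log^{1/3}T\big).$$

*For the primitives of Section 4 with Gaussian noise, the left side is also $\Omega(T^{2/3}\log^{1/3}T)$.*

The proof is in Appendix A.6. The policy used there searches over retirement schedules, and we do not claim that it runs in polynomial time.

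## 4 A Worked Example

Take $n=d=2$, $N=\Lambda_1=1$, and two equally likely types whose contexts are the standard basis vectors. Let $s_{ui}=\mathbf 1[u=i]$, $r_{\min}=1/2$, $c_{\rm base}=0$, $\gamma=0.2$, $\mathcal I^*=\mathcal I$, and

$$\theta_1=(0.4,0.3),\qquad\theta_2=(0.3,0.4).$$

Both costs are $0.1$ and both subsidy drifts are $0.075$. We take $\Delta=0.05$.

No action has welfare above $1.2$. Equality requires $r=1/2$ and sending type $i$ to provider $i$, which pays each provider exactly $0.1$. Hence $\Phi(0)=1.2$, both providers are marginal, and $\theta_i\notin\mathcal X_i$.

Optimal prices have $y^0_i=1.2+0.2p_i$ and $y^1_i\ge1+0.4p_i$, which forces $p_1+p_2\le2$. Consequently $g_{12}+g_{21}\le2.1+0.05(p_1+p_2)\le2.2$. Also $E_1=0.6\sqrt{g_{21}}$ and $E_2=0.6\sqrt{g_{12}}$. Hölder's inequality gives $C\le3(0.09\cdot4\cdot2.2)^{1/3}$, with equality at $p=(1,1)$. Therefore

$$C^*=3\,(0.792)^{1/3}\approx2.78.$$

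The retained set is known and the best assignment is unambiguous, yet no admissible policy has regret $\tilde O(\sqrt T)$.

This behavior persists on the open set of nearby parameters where $2c_1/R_{11}>\max\{1/2,\,2c_2/R_{22}\}$. There, the prices $p=(1+R_{22}/R_{11},\,0)$ with zero diagonal gaps are complementary to the same assignment at share $2c_1/R_{11}$. Their off-diagonal gaps are positive, so $C^*>0$.

## 5 Related Work

The model, the subsidy phase, and ecosystem regret are due to Liu et al. [11]. Ben-Porat and Torkan [4] obtain $\tilde\Theta(T^{2/3})$ regret when arms depart below known exposure thresholds, and our upper bound in Theorem 3.6 follows the same pattern of exploring and then planning. Zhu et al. [18] jointly learn contracts and recommendations in a different model of creator behavior.

Constrained contextual bandits admit $\tilde O(\sqrt T)$ regret and violation [8], and logarithmic or polylogarithmic regret on nondegenerate instances [5, 6]. Replenishable knapsacks also admit logarithmic regret [9]. These results rely on known thresholds or observed constraint values, and Theorem 3.5(b) shows that their rates cannot extend to hidden participation costs. The closest phenomenon appears in safe linear bandits with an unobserved per-round constraint. There, Amani et al. [3] prove $\tilde O(\sqrt T)$ regret with a safety gap and $\tilde O(T^{2/3})$ without one. Trade-offs between regret and estimation accuracy are studied in [13, 15].

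Several of our ingredients are standard: optimistic planning [2], decaying constraint tightening [12], fallback to a safe action [9, 17], Elfving's design problem [7], and change of measure [10]. Our additions are the assignment-dependent premium, its schedule in Lemma 3.2, and the resulting sharp guarantees under irreversible exit.

## 6 Conclusion

Pricing information inside the participation constraint turns the conditional bound (1) into an explicit guarantee with an optimal leading constant. Hidden costs are cheap to insure when the marginal providers' ordinary traffic identifies them, and otherwise cost $\tilde\Theta(T^{2/3})$. Our analysis uses a known arrival distribution, and our lower bounds use Gaussian noise. The exact constant against the dynamic oracle remains open.

## A Deferred Proofs and Auxiliary Results

### A.1 Proof of Proposition 3.1

*Part 1: one provider.* We use the identity

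$$\inf_{x>0}\big(x+A/\sqrt x\big)=3(A^2/4)^{1/3}\qquad(A\ge0). \tag{10}$$

Fix a price system and a provider $i$. Let $\bar z_{\cdot i}$ range over nonnegative vectors with finite $\omega_i$, and put $x=\sum_u\rho_u\bar z_{ui}g_{ui}$. We claim that

$$\inf\,(x+bp_i\omega_i)=b^{2/3}C_i. \tag{11}$$

A maximizer $h$ in (5) has $h^\top M_ih\le Nx$, so $\omega_i\sqrt{Nx}\ge E_i$. With (10), this gives the lower bound.

For the upper bound, take a minimizer $f$ in (5) and $k,\eta>0$. Set $\rho_u\bar z_{ui}=k|f_u|/\sqrt{g_{ui}+\eta}$ and $E'=\sum_u|f_u|\sqrt{g_{ui}+\eta}$. Then $x\le kE'$, and Cauchy–Schwarz gives

$$\omega_i^2\le\sum_{u:f_u\ne0}\frac{f_u^2}{N\rho_u\bar z_{ui}}=\frac{E'}{Nk}.$$

Optimize over $k$ using (10), and let $\eta\to0$.

*Part 2: duality.* By (3), a small perturbation of $z^{\rm sub}$ with all entries positive is strictly feasible in (2). Strong duality therefore holds and the dual is attained.

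Dualize participation with multipliers $p_i$, and the equalities $\sum_iz^j_{ui}=\alpha_j$ with multipliers $\rho_uy^j_u$. Keep $z\ge0$ and leave $\alpha_0=1-\alpha_1$ free. The dual function is finite exactly at price systems, where (11) shows that it equals $\mathcal D-b^{2/3}C$. This proves (6).

*Part 3: asymptotics.* Evaluating the Lagrangian at $z^{\rm sub}$ shows that minimizers in (6) have $\sum_ip_i\le2V_{\max}/\Delta$. Since $0\le g_{ui}\le y^j_u\le\bar y/\rho_u$, they have $C=O(\bar y^{1/3})$. The inequality $\mathcal D-b^{2/3}C\le V_{\max}$ then bounds $\bar y$. Thus all minimizers lie in one compact set.

By the first formula in (5), $C$ is upper semicontinuous, so $C^*$ is attained. If $(p_b,y_b)$ minimizes (6), then

$$C^*\le b^{-2/3}\big(\Phi(0)-\Phi(b)\big)\le C(p_b,y_b).$$

Also $\Phi(0)\le\mathcal D(p_b,y_b)\le\Phi(0)+O(b^{2/3})$. Every limit point as $b\to0$ is therefore optimal, and $\limsup C(p_b,y_b)\le C^*$.

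*Part 4: the span criterion.* A solvable linear program has a strictly complementary optimal pair [14]. Here this means an optimal plan $z^\circ$ and optimal prices such that $z^{\circ j}_{ui}>0$ exactly when $g^j_{ui}=0$, and $P_i(z^\circ)>c_i$ exactly when $p_i=0$. By (4), the marginal providers are those with $p_i>0$, and

$$\mathcal X_i=\mathrm{span}\{\mathbf x_u:g_{ui}=0\}=\mathrm{range}\,M_i(z^\circ).$$

Suppose a marginal provider has $\theta_i\notin\mathcal X_i$. A small positive multiple of the component of $\theta_i$ orthogonal to $\mathcal X_i$ is feasible for the maximum in (5). Hence $E_i>0$ and $C^*>0$.

Otherwise, consider $(1-Kb)z^\circ+Kb\,z^{\rm sub}$. Each marginal provider has surplus at least $Kb\Delta$ and premium at most $b\max\{\omega_i(z^\circ),\omega_0\}$, which is finite. Each other provider has surplus bounded away from zero and premium at most $\omega_0\sqrt{b/K}$. The plan is feasible for a large constant $K$ and all small $b$. Hence $\Phi(0)-\Phi(b)=O(b)$ and $C^*=0$. $\square$

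### A.2 Confidence Radius and Concentration Events

Define $\beta(\delta_0)=1+\nu\sqrt{\min\{L_1,L_2\}}$, where

$$L_1=2\log\frac n{\delta_0}+d\log(1+NT),$$

$$L_2=\Big(1+\frac1{\log T}\Big)\Big(2\log\frac n{\delta_0}+2|\mathcal U|\log\log_2(4NT)+d\log(1+2\log T)\Big).$$

**Lemma A.1.** *Under any policy, with probability at least $1-\delta_0$, we have $\|\hat\theta_{i,t}-\theta_i\|_{V_{i,t}}\le\beta(\delta_0)$ for all $i$ and $t\le T$.*

PROOF. Fix $i$, and let $Z_t$ be the sum of context times noise over its requests. By [1, Theorem 1], for any fixed $U\succ0$, with probability at least $1-\delta_1$, all $t$ satisfy

$$\|Z_t\|^2_{\tilde V_t^{-1}}\le\nu^2\Big(2\log\frac1{\delta_1}+\log\frac{\det\tilde V_t}{\det U}\Big),\qquad\tilde V_t=U+V_{i,t}-I.$$

The estimation error is at most $\|Z_t\|_{V_{i,t}^{-1}}+1$. Taking $U=I$ and a union bound over $i$ gives $L_1$.

For $L_2$, take a further union bound over $U=U_m/\log T$, where $U_m=I+\sum_um_u\mathbf x_u\mathbf x_u^\top$ and each $m_u$ is zero or a power of two not exceeding $NT$. There are at most $(\log_2 4NT)^{|\mathcal U|}$ choices. Rounding the sample counts down gives $U_m\preceq V_{i,t}\preceq2U_m$. For this choice, $\tilde V_t\preceq(1+1/\log T)V_{i,t}$ and $\tilde V_t\preceq(1+2\log T)U$, which gives $L_2$. $\square$

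Let $z_t$ be the executed plan and $A_{i,t}=\sum_{\tau\le t}M_i(z_\tau)$. Generate exits with independent uniform variables, so that $i$ leaves when $U_{i,t}\le1-\sigma(W_{i,t})$. Each event below is required for all $t\le T$.

**(E1)** Lemma A.1 holds with radius $\beta$. The failure probability is at most $\delta/8$.

**(E2)** For all $i$, $V_{i,t}\succeq(1-\zeta/2)A_{i,t}-(N\ell/\zeta)I$.

To see this, note that the Gram increment $X_t$ of one period satisfies $0\preceq X_t\preceq NI$. By convexity, its conditional matrix cumulant satisfies $\log\mathbb E_{t-1}e^{-\zeta X_t/N}\preceq-(1-e^{-\zeta})M_i(z_t)/N$. The trace exponential of an adapted matrix sum, minus predictable upper bounds on its conditional cumulants, is a supermartingale [16, Section 2]. Apply Ville's inequality to

$$\mathrm{tr}\exp\Big(\frac{(1-e^{-\zeta})A_{i,t}-\zeta\sum_{\tau\le t}X_\tau}N\Big)$$

and use $1-e^{-\zeta}\ge\zeta-\zeta^2/2$. The failure probability is at most $nde^{-\ell}\le\delta/16$.

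**(E3)** For all $i$, $|Y_{i,t}-\sum_{\tau\le t}P_i(z_\tau)|\le F$. Also $\sum_{\tau\le t}(\mathcal W(z_\tau)-\mathcal W(r_\tau,\pi_\tau))\le V_{\max}\sqrt{T\ell/2}$.

The centered pay increments are $(B+N)$-sub-Gaussian. The maximal Azuma–Hoeffding inequality bounds the failure probability by $(2n+1)e^{-\ell}\le3\delta/16$.

**(E4)** For $i\in\mathcal I^*$, $\sum_{\tau\le t}(G_{i,\tau}-G_i(\pi_\tau))\ge-\Delta_it/2-(B^2/\Delta_i)\log(8|\mathcal I^*|/\delta)$.

Ville's inequality with exponent $\Delta_i/B^2$ bounds the failure probability by $\delta/8$.

**(E5)** For $i\in\mathcal I^*$, $U_{i,t}>\max\big\{e^{-\ell},\ \frac{\kappa\Delta_i\delta}{16|\mathcal I^*|}e^{-\kappa\Delta_it/2}\big\}$.

Since $\sum_{t\ge1}e^{-xt}\le1/x$, the failure probability is at most $3\delta/16$.

Together, the five events hold with probability at least $1-3\delta/4$.

### A.3 Proof of Theorem 3.3

Work on (E1)–(E5), and put $\xi=\gamma\varepsilon^2/q$. Call a period *planned* if it executes a solution of (7), and a *subsidy period* otherwise. If $\gamma=0$, all premium terms below are absent.

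*Part 1: estimates after Phase 1.* Suppose provider $i$ is active throughout Phase 1. Then $A_{i,t}\succeq T_{\rm sub}\omega_0^{-2}I=(2N\ell/\zeta^2)I$ for $t\ge T_{\rm sub}$. By (E2) and (E1),

$$V_{i,t}\succeq(1-\zeta)A_{i,t},\qquad\|\hat\theta_{i,t}-\theta_i\|\le\varepsilon. \tag{12}$$

If $\mathcal I^*$ survives Phase 1, then (A2) gives $S=\mathcal I^*$. For $i\in\mathcal I^*$ we have $\|\hat\theta_{i,T_{\rm sub}}\|\ge q/2$, and

$$\varepsilon^2\ge\|\theta_i\|\,\|\hat\theta_{i,T_{\rm sub}}\|\,\|v_i-\bar\theta_i\|^2,\qquad\|\theta_i\|-\langle v_i,\theta_i\rangle=\tfrac12\|\theta_i\|\,\|v_i-\bar\theta_i\|^2.$$

Consequently,

$$\|v_i-\bar\theta_i\|\le\phi:=\sqrt2\,\varepsilon/q\le1,\qquad0\le c_i-c_{\rm base}-\gamma\langle v_i,\theta_i\rangle\le\xi_i\le\xi. \tag{13}$$

In particular, $\overline c_{i,t}\ge c_i$.

*Part 2: survival.* Suppose inductively that all of $\mathcal I^*$ is active in period $t$, and fix $i\in\mathcal I^*$. If no period so far was planned, then (A1), (3), and (E4) give

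$$W_{i,t}\ge\frac1\kappa\log\frac{16|\mathcal I^*|}{\kappa\Delta_i\delta}+\frac{\Delta_it}2.$$

Otherwise, let $\tau\le t$ be the last planned period. The guard did not fire, so $W_{i,\tau-1}\ge H$. Period $\tau$ has drift at least $-c_i\ge-N$, and later periods have positive drift. By (E3), $W_{i,t}\ge H-N-2F=\ell/\kappa$.

In both cases, (E5) and $1-\sigma(w)\le e^{-\kappa w}$ show that $i$ stays. This proves the survival claim.

*Part 3: cost of optimism.* From now on, also assume Lemma A.1 with radius $\beta'$, which fails with probability at most $\delta'$. By (13),

$$0\le c_i-\underline c_{i,t}\le2\gamma\beta'w_{i,t}+\xi,\qquad\overline c_{i,t}-c_i\le\gamma(\beta+\beta')w_{i,t}+\xi. \tag{14}$$

Let $e_{i,t}=2\beta N\sum_u\rho_u\bar z_{ui,t}\|\mathbf x_u\|_{V_{i,t-1}^{-1}}$. By (E1), $\overline P_i\ge P_i$ and $\overline{\mathcal W}\ge\mathcal W$ at every plan. At $z_t$, the excesses are at most $e_{i,t}$ and $\sum_ie_{i,t}/N$, respectively.

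The condition $\zeta\le1/2$ implies $T_{\rm sub}\ge n$. Hence $M_i(z_t)\preceq N\Sigma\preceq A_{i,t-1}$ for $t>T_{\rm sub}$. Cauchy–Schwarz, (12), and $x\le2\log(1+x)$ on $[0,1]$ give

$$e_{i,t}^2\le8\beta^2N\,\mathrm{tr}\big(A_{i,t-1}^{-1}M_i(z_t)\big)\le16\beta^2N\log\frac{\det A_{i,t}}{\det A_{i,t-1}}.$$

Since $A_{i,T}\preceq TA_{i,T_{\rm sub}}$, telescoping and Cauchy–Schwarz yield

$$\sum_{t>T_{\rm sub}}e_{i,t}\le\mathcal E:=4\beta\sqrt{dNT\log T}. \tag{15}$$

*Part 4: number of subsidy periods.* Since $\beta'\le\beta$,

$$\Gamma\omega_0\le14\gamma\varepsilon\sqrt{T_{\rm sub}}\le\Delta\sqrt{T_{\rm sub}}/4. \tag{16}$$

Thus $b_t\omega_0\le\Delta/4$ for $t>T_{\rm sub}$, and $z^{\rm sub}$ is feasible in (7). Every Phase-2 subsidy period is therefore caused by the guard.

Suppose provider $i$ triggers the guard in period $t+1$. Let $m\ge T_{\rm sub}$ count the subsidy periods through $t$. Put $k_\tau=\|v_i\|_{M_i(z_\tau)^{-1}}$ and $Q=\sum_{\tau\le t}a_\tau k_\tau$. By (3), (7), and (14),

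$$P_i(z_\tau)-c_i\ge b_\tau k_\tau+\begin{cases}\Delta-b_\tau\omega_0&\text{in a subsidy period,}\\-e_{i,\tau}-2\gamma\beta'w_{i,\tau-1}-\xi&\text{in a planned period.}\end{cases}$$

By (16), the terms $b_\tau\omega_0$ over any $m$ periods sum to at most $2\Gamma\omega_0\sqrt m\le m\Delta/2$. Summing over $\tau$ and applying (E3), (14), and (15) gives

$$H>Y_{i,t}-t\overline c_{i,t}\ge\frac{m\Delta}2-F-\mathcal E-2T\xi+\Big[\Gamma Q-\gamma(\beta+\beta')\,tw_{i,t}-2\gamma\beta'\sum_{\tau=T_{\rm sub}}^{t-1}w_{i,\tau}\Big].$$

By (12) and Lemma 3.2, the subtracted terms in the bracket total at most $\gamma(\beta+13\beta')Q/\sqrt{1-\zeta}=\Gamma Q$. The bracket is therefore nonnegative. Applying this to the last trigger, if there is one, bounds the total number of subsidy periods by

$$\bar m=T_{\rm sub}+\frac2\Delta\big(H+F+\mathcal E+2T\xi\big).$$

*Part 5: welfare in planned periods.* Let $z$ attain $\Phi(b_t)$. Put $\psi_t=(2b_t\phi\omega_0/\Delta)^{2/3}<1$ and $z'=(1-\psi_t)z+\psi_tz^{\rm sub}$. Convexity gives

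$$P_i(z')-c_i-b_t\omega_i(z')\ge\psi_t\Delta/2.$$

Since $M_i(z')\succeq\psi_t\omega_0^{-2}I$, (13) shows that replacing $\bar\theta_i$ by $v_i$ raises the premium by at most $b_t\phi\omega_0/\sqrt{\psi_t}=\psi_t\Delta/2$. Hence $z'$ is feasible in (7), and

$$\mathcal W(z_t)\ge\Phi(b_t)-V_{\max}\psi_t-\sum_ie_{i,t}/N.$$

By (16) and $\sum_{t\le T}a_t^{2/3}=T^{2/3}$,

$$\sum_t\psi_t\le\big(40\,T\xi\sqrt{T_{\rm sub}}/\Delta\big)^{2/3}\le12\,(T\xi/\Delta+T_{\rm sub}).$$

Charge $V_{\max}$ for each subsidy period, and apply (E3) and (15). The regret exceeds the sum in (8) by at most

$$V_{\max}\Big(\bar m+\sum_t\psi_t+\sqrt{T\ell/2}\Big)+\frac{n\mathcal E}N.$$

This is at most $\mathrm{Rem}$, because $\Delta\le N/n$, $F\le H/2$, and $\sqrt{T\ell/2}\le H/\Delta$. The argument used only $\mathcal W^*\le V_{\max}$, so it also applies to $R^\circ$. $\square$

### A.4 Proof of Corollary 3.4

Mixing any plan with $z^{\rm sub}$ at weight $\psi$ loses at most $V_{\max}\psi$ in welfare and ensures $\omega_i\le\omega_0/\sqrt\psi$.

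For the first bound, mix a plan attaining $\Phi(0)$ at weight $\psi=(b_t\omega_0/\Delta)^{2/3}$. The surplus $\psi\Delta$ covers the premium, so $\Phi(b_t)\ge\Phi(0)-V_{\max}\psi$. Sum this in (8).

For (9), let $\bar G=\max_iG_i(\pi^*)\ge\mu$, and lower $r^*$ by $(r^*-r_{\min})\mu/(2\bar G)$. The new contract is feasible, keeps margin at least $\mu/2$, and gains welfare at least $(r^*-r_{\min})\mu/(2N)$. Mix at weight $\psi=(b_t\omega_0/\min\{\mu/2,\Delta\})^2$ to obtain

$$\Phi(b_t)\ge\mathcal W^*+\frac{(r^*-r_{\min})\mu}{2N}-V_{\max}\psi.$$

If $\psi>1$, this holds trivially because the right side is negative. Finally, $\sum_{t>T_{\rm sub}}b_t^2\le\Gamma^2\log T$. $\square$

### A.5 Proof of Theorem 3.5

*Part 1: upper bound.* The radius $L_2$ gives $\beta\le(1+o(1))\nu\sqrt{2\log(1/\delta)}$ and $\beta'=O(\sqrt{\log\log T})$. Also $\zeta\to0$, so $(\Gamma T)^{2/3}\le(1+o(1))\chi_T$. Since $\max_{t>T_{\rm sub}}b_t\to0$, Proposition 3.1 bounds $\sum_{t>T_{\rm sub}}(\Phi(0)-\Phi(b_t))$ by $(C^*+o(1))(\Gamma T)^{2/3}$. If $C^*=0$, it bounds the sum by $O(\Gamma\sqrt T)$. Theorem 3.3 now gives (a).

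*Part 2: suppressing exits.* Let $\mathbb Q_\theta$ be the law of the process in which exits from $\mathcal I^*$ are suppressed. Couple it to the true process using the same random variables. The two agree until the first exit from $\mathcal I^*$, so their laws are within $\delta$ in total variation. It therefore suffices to prove (b) under $\mathbb Q_\theta$.

Nonpositive terminal wealth causes exit with probability at least $1/2$. Hence, at every parameter in the neighborhood, each $i\in\mathcal I^*$ has nonpositive terminal wealth with $\mathbb Q$-probability at most $2\delta$.

*Part 3: little information forces overpayment.* Fix $i\in\mathcal I^*$, $\eta\in(0,1)$, and deterministic vectors $h=h_T\to0$. Let $n_{ui}$ count the type-$u$ requests served by $i$. Put $L=\log(1/\delta)$ and $K=\sum_un_{ui}\langle h,\mathbf x_u\rangle^2/(2\nu^2)$. With $W_{i,T}$ computed at the cost under $\theta$, we claim that

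$$A=\big\{K\le(1-\eta)L,\ \ W_{i,T}\le\gamma T\langle h,\bar\theta_i\rangle\big\}\quad\text{satisfies}\quad\mathbb Q_\theta(A)\to0. \tag{17}$$

Let $\theta'$ replace $\theta_i$ by $\theta_i+h$. By convexity of the norm, the cost changes by at least $\gamma\langle h,\bar\theta_i\rangle$. On $A$, terminal wealth under $\theta'$ is therefore nonpositive, and $\mathbb Q_{\theta'}(A)\le2\delta$.

Only the revenues of provider $i$ contribute to the likelihood ratio. Thus $\log(d\mathbb Q_\theta/d\mathbb Q_{\theta'})=K+X$, where $X$ is a sum of conditionally Gaussian increments with $\mathbb E_{\mathbb Q_\theta}e^{sX-s^2K}=1$ for all $s$. Taking $s=\eta/4$ gives $\mathbb Q_\theta(X>\eta L/2,\ K\le L)\le\delta^{\eta^2/16}$. On the rest of $A$, the likelihood ratio is at most $\delta^{-1+\eta/2}$. Hence $\mathbb Q_\theta(A)\le\delta^{\eta^2/16}+2\delta^{\eta/2}$, which proves (17).

*Part 4: regret decomposition.* Fix an optimal price system and sum (4) over the periods that use only $\mathcal I^*$. Including the other periods and the initial buffers changes the totals by $O(\sqrt T)$. Replacing conditional means by realized counts and payments adds martingales of variance $O(T)$. With $J_i=\sum_un_{ui}g_{ui}/N$, we obtain

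$$R^\circ(T)\ge\sum_{i\in\mathcal I^*}(J_i+p_iW_{i,T})-O_P(\sqrt T). \tag{18}$$

By Part 2, all these $W_{i,T}$ are positive with probability tending to one.

Choose prices attaining $C^*$, and let $h_i$ attain the maximum in (5). For each positive multiple $x$ of $\eta$ up to $C^*+\eta$, apply (17) with

$$h=\sqrt{\frac{2\nu^2(1-\eta)L}{Nx\chi_T}}\;h_i.$$

For this choice, $J_i\le x\chi_T$ implies $K\le(1-\eta)L$. There are finitely many pairs $(i,x)$. So, with probability tending to one, all of them satisfy

$$J_i\le x\chi_T\ \Longrightarrow\ W_{i,T}>\sqrt{1-\eta}\,\frac{E_i\chi_T}{\sqrt{Nx}}.$$

If some $J_i>C^*\chi_T$, then (18) already gives the bound. Otherwise, for each $i$ take the least grid point $x\ge J_i/\chi_T$. By (10),

$$\frac{J_i+p_iW_{i,T}}{\chi_T}\ge x-\eta+\sqrt{1-\eta}\,\frac{p_iE_i}{\sqrt{Nx}}\ge\sqrt{1-\eta}\,C_i-\eta.$$

Summing over $i$ and letting $\eta\to0$ proves the first claim of (b).

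If provider $i$ is marginal, choose optimal prices with $p_i>0$, as in Part 4 of Appendix A.1. Apply (17) with $\eta=1/2$ and $h=\nu\sqrt{L/(NT)}\,\bar\theta_i$. Then $K\le L/2$ always, so $W_{i,T}>\gamma\nu\sqrt{TL/N}$ with probability tending to one. The second claim follows from (18). $\square$

### A.6 Proof of Theorem 3.6

Write $\varrho_T=T^{2/3}\log^{1/3}T$. Use the parameters of Section 3.3 with $\delta=1/T$ and $T_{\rm sub}=m=\lceil K\varrho_T\rceil$, and put $Z=T(N+\gamma)\varepsilon$.

Since $\beta=O(\sqrt{\log T})$, we have $Z=O(\varrho_T/\sqrt K)$. Fix the constant $K$ so that $m\Delta\ge4Z$. Since $\beta\ge1$, for large $T$ we also have $Z\ge\max_iW_{i,0}+H$.

A *schedule* consists of sets $S_1\supseteq\dots\supseteq S_T$ and a plan $z_t$ on each nonempty $S_t$. Its *deficit* is the largest value of $\sum_{\tau\le t}(c_i-P_i(z_\tau))$ over $t$ and $i\in S_t$, or zero if that is larger. Let $\Psi$ be the largest total welfare of a schedule with deficit at most $Z$.

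*Part 1: no policy beats $\Psi$.* The pools and actions of any policy form a schedule. With probability at least $1-1/T$, the pay bound in (E3) holds and no provider survives a period that ends with wealth below $-\ell/\kappa$. The second statement uses $\sigma(-\ell/\kappa)\le e^{-\ell}$.

On this event, the schedule has deficit at most $\max_iW_{i,0}+\ell/\kappa+F+N\le Z$. Its welfare is then at most $\Psi$. In particular, $\mathrm{OPT}_T\le\Psi+V_{\max}$.

*Part 2: learning a schedule.* Subsidize for $m$ periods. Then maximize estimated welfare over schedules with estimated deficit at most $2Z$, and execute the first $T-m$ steps of the maximizer.

Work on (E1)–(E5) with $\mathcal I^*=\mathcal I$. As in Parts 1–2 of Appendix A.3, all providers survive the subsidy phase and all estimates are within $\varepsilon$. The estimated deficit and welfare of every schedule are thus within $Z$ of their true values. The chosen schedule has true deficit at most $3Z$ and welfare at least $\Psi-2Z$.

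For $i\in S_t$, induction gives

$$W_{i,m+t}\ge m\Delta-3Z-F\ge\ell/\kappa.$$

By (E5), no provider leaves while the schedule needs it. The policy earns at least $\Psi-2Z-V_{\max}(m+\sqrt{T\ell/2})$ on these events. Its expected welfare is therefore at least $\Psi-O(\varrho_T)$, uniformly over $\Theta_\Delta$. With Part 1, this proves the upper bound. It also shows that $\Psi\le\mathrm{OPT}_T+O(\varrho_T)$.

*Part 3: lower bound.* Let $\theta$ be the instance of Section 4, and take any sequence of policies with worst-case regret $O(\varrho_T)$. Throughout a small neighborhood of $\theta$:

- $\Psi\ge1.1T$, by using the matching assignment with $r=0.6$.
- Every period has welfare at most $1.21$.
- Every period after an exit has welfare at most $0.7$.

By Parts 1–2, the shortfall $\Psi-\sum_t\mathcal W(r_t,\pi_t)$ has expectation at most $O(\varrho_T)$. It is nonnegative with probability at least $1-1/T$ and is never below $-V_{\max}T$. An exit by time $T'=\lfloor T/2\rfloor$ makes it at least $0.1T$. By Markov's inequality, such an exit has probability $O(\varrho_T/T)$, which is at most $T^{-1/4}$ for large $T$.

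The policies are thus admissible for horizon $T'$ with $\delta=T^{-1/4}$. Since $C^*>0$, Theorem 3.5(b) gives $R^\circ(T')=\Omega(\varrho_T)$ at $\theta$ with probability tending to one. No period at $\theta$ has welfare above $1.2$, so this loss cannot be recovered. Expected total welfare is at most $1.2T-\Omega(\varrho_T)$.

An informed policy can subsidize for $\lceil H/\Delta\rceil$ periods and then use the optimal action. On (E3)–(E5) no provider leaves, so $\mathrm{OPT}_T(\theta)\ge1.2T-\tilde O(\sqrt T)$. The regret at $\theta$ is therefore $\Omega(\varrho_T)$. $\square$
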